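# A least-squares proof of existence and duality for a class of convex stochastic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Arbués, González and Revilla on optimization over random vectors with finitely many expectation constraints. For convex problems with full information, a bounded decision set and Slater's condition, it states that the primal and dual problems have solutions, and that every primal solution maximizes the Lagrange function at every dual solution. We solve the dual problem first. One least-squares minimization then yields both a primal solution and the equality of the optimal values. No weak topology, separation theorem or multiplier theorem is invoked, and the $\sigma$-field need not be countably generated. When the expectations are finite, the proof also covers partial information.

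**Keywords:** Stochastic Programming; Lagrange Duality; Least Squares; Selective Editing

**AMS Subject Classification:** 90C15; 90C25; 90C46

## 1 Introduction

Suppose that a decision $x$ is taken from a compact convex set after observing something about a random outcome $\omega$. We want the mean of a concave gain to be as large as possible, while the means of finitely many convex costs remain nonpositive. The unknown is a random vector, and the constraints tie together the decisions for different outcomes. Duality removes this tie: once each cost has the right price, the outcomes can be treated separately.

The main theorem of Arbués, González and Revilla [1, proposition 1] justifies this method, which they apply to the editing of survey data. Their proof obtains a primal solution by weak compactness and takes everything else from the Lagrange duality theorem [7, p. 224]. The first step needs a repair. In infinite dimension the unit ball of $L^\infty$ is only weak\* compact, and a norm-closed convex set need not be weak\* closed.

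The shortest complete proof that we know from existing results makes this repair by working in $L^2$. It has three parts:

- Fatou's lemma gives lower semicontinuity in norm.
- Weak compactness and Mazur's theorem give a primal solution. Komlós's theorem can replace these two results.
- The duality theorem gives the multipliers. Its proof separates two convex sets and then shows that the hyperplane has the right signs and is not vertical.

Pennanen and Perkkiö [9] combine Komlós's theorem, Fatou's lemma and conjugate duality in a much more general setting. For a scalar decision with a single linear expectation constraint, Jacobovic and Kella [5] give an explicit solution.

Our proof keeps Fatou's lemma and replaces the other two parts with one minimization. The dual problem is finite-dimensional and coercive, so it has a minimum $w$. We solve the system "expected gain $\ge w$, expected costs $\le 0$" in the least-squares sense. A nonzero residual would give an explicit multiplier with dual value below $w$. Hence the residual is zero, and the whole theorem follows. Besides elementary analysis in $\mathbb R^n$, we use only the convergence theorems for integrals and the fact that a Cauchy sequence in $L^2$ has an almost surely convergent subsequence.

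The ingredients are classical. Least squares with a target value for the objective is the numerical method of Morrison [8], developed further in [6]. Reading a multiplier from a residual is the nearest-point argument that underlies separation, and it is used for linear inequalities in [3] and [4]. The parallelogram estimate in lemma 2 is the usual one for the Hilbert space version of Komlós's lemma [2, section 2.1]. Our contribution is to combine them with the dual value as the target, so that primal existence and duality need no separate proofs.

Section 2 contains the theorem, its proof and two complements. Section 3 checks that the editing problems are covered, and section 4 concludes.

## 2 The general problem

Fix a probability space $(\Omega,\mathcal F,P)$, a $\sigma$-field $\mathcal G\subset\mathcal F$ and functions

$$f:\mathbb R^N\times\Omega\to\mathbb R,\qquad g_1:\mathbb R^N\to\mathbb R^m,\qquad g_2:\mathbb R^N\times\Omega\to\mathbb R^p.$$

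The letter $\theta$ stands for any of $-f,g_2^1,\dots,g_2^p$. For a random vector $x$, we abbreviate $\theta(x(\omega),\omega)$ to $\theta(x)$. Inequalities between vectors and positive parts $u^+$ are componentwise, and $|\cdot|$ is the Euclidean norm. The problem of [1] is

$$[P]\qquad \max\ \mathbf E[f(x)]\quad\text{s.t.}\quad x\ \ \mathcal G\text{-measurable},\quad g_1(x)\le0\ \text{a.s.},\quad \mathbf E[g_2(x)]\le0 .$$

### 2.1 Duality under full information

As in [1], the main theorem concerns the case $\mathcal G=\mathcal F$. The definitions and lemmas below are valid for any $\mathcal G$.

**Assumption 1.** *Each $\theta(z,\cdot)$ is $\mathcal F$-measurable.*

**Assumption 2.** *Each $\theta(\cdot,\omega)$ and each component of $g_1$ is convex, and $\mathbf E[\theta(x)]$ exists in $(-\infty,+\infty]$ for every bounded random vector $x$.*

**Assumption 3.** *Some $\mathcal G$-measurable $x_0$ satisfies $g_1(x_0)\le0$ a.s. and $\mathbf E[g_2(x_0)]<0$.*

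**Assumption 4.** *$C=\{z\in\mathbb R^N:g_1(z)\le0\}$ is bounded.*

In [1] it is also required that $\mathcal G$ be countably generated and that $x\mapsto\mathbf E[\theta(x)]$ be lower semicontinuous on $L^\infty$. We use neither condition. The range of these functionals is left implicit there. We allow the value $+\infty$ and, as usual, exclude $-\infty$, since a lower semicontinuous convex functional that takes it is finite nowhere.

Finite convex functions on $\mathbb R^N$ are continuous. Hence $\theta(x)$ is measurable, and $C$ is nonempty, convex and compact. We call a $\mathcal G$-measurable map $x:\Omega\to C$ a *decision*. A $\mathcal G$-measurable vector with $g_1(x)\le0$ a.s. becomes a decision after a change on a null set, so it suffices to consider decisions.

For $\lambda\ge0$, with the convention $0\cdot\infty=0$, put

$$\mathcal L(\lambda,x)=\mathbf E[f(x)]-\lambda^T\mathbf E[g_2(x)].$$

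Problem $[P(\lambda)]$ is to maximize $\mathcal L(\lambda,\cdot)$ over all decisions, and $\varphi(\lambda)$ denotes its supremum. The dual problem is

$$[D]\qquad \min\ \varphi(\lambda)\quad\text{s.t.}\quad\lambda\ge0 .$$

Let $X$ be the convex set of decisions for which every $\mathbf E[\theta(x)]$ is finite. The first lemma provides the bound needed for Fatou's lemma.

**Lemma 1.** *Let $\psi:C\times\Omega\to\mathbb R$ be continuous in $z$ and measurable in $\omega$, and let $\varepsilon>0$. There is an $\mathcal F$-measurable $y:\Omega\to C$ such that $\psi(y(\omega),\omega)\le\psi(z,\omega)+\varepsilon$ for all $z\in C$ and $\omega\in\Omega$.*

*Proof.* Take a dense sequence $(z_j)$ in $C$, and let $y(\omega)$ be its first term with $\psi(z_j,\omega)<\inf_i\psi(z_i,\omega)+\varepsilon$. These conditions define measurable sets, and by continuity the infimum equals the infimum over $C$. □

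Taking $\psi=\theta$ and $\varepsilon=1$, we get

$$\theta(x)\ge\min\{\theta(y),0\}-1\qquad\text{for every decision }x. \tag{1}$$

The right-hand side does not depend on $x$, and it is integrable by assumption 2.

**Lemma 2.** *Suppose that assumptions 1–4 hold and $X\neq\emptyset$. For $w\in\mathbb R$, define*

$$H(x)=\big(w-\mathbf E[f(x)],\ \mathbf E[g_2(x)]\big).$$

*Then $|H(x)^+|$ attains its minimum on $X$.*

*Proof.* Let $d$ be the infimum. The components of $H$ are convex, and $u\mapsto|u^+|$ is convex and nondecreasing. Therefore the sets

$$K_n=\{x\in X:|H(x)^+|\le d+1/n\}$$

are nonempty, convex and decreasing. As $C$ is bounded, the numbers $a_n=\inf_{x\in K_n}\mathbf E|x|^2$ increase to a finite limit $a$. Choose $x_n\in K_n$ with $\mathbf E|x_n|^2\le a+1/n$. For $k\ge n$, the midpoint of $x_n$ and $x_k$ lies in $K_n$, so

$$\mathbf E|x_n-x_k|^2=2\mathbf E|x_n|^2+2\mathbf E|x_k|^2-4\mathbf E\Big|\frac{x_n+x_k}2\Big|^2\le4(a-a_n)+\frac4n\longrightarrow0 .$$

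Thus a subsequence converges a.s. to a decision $\bar x$. Along this subsequence, continuity, (1) and Fatou's lemma give $H(\bar x)\le\liminf H(x_n)$ in each component. Hence $|H(\bar x)^+|\le d$, and in particular $\bar x\in X$. □

We can now prove proposition 1 of [1], together with the equality of the optimal values.

**Proposition 1.** *Let $\mathcal G=\mathcal F$. Under assumptions 1–4:*

*i) $[P]$ and $[D]$ have solutions, and their optimal values coincide.*

*ii) Every solution of $[P]$ solves $[P(\bar\lambda)]$ for every solution $\bar\lambda$ of $[D]$.*

*Proof.* Suppose first that

$$x_0\in X\qquad\text{and}\qquad\varphi(\lambda)=\sup_{y\in X}\mathcal L(\lambda,y)\quad\text{for all }\lambda\ge0. \tag{2}$$

This is automatic when the expectations in assumption 2 are finite, because $X$ then contains all decisions. Infinite expectations are treated at the end.

*The dual solution.* As a supremum of affine functions, $\varphi$ is lower semicontinuous. By (1), $\varphi(0)<\infty$. By assumption 3, $\varphi(\lambda)\ge\mathcal L(\lambda,x_0)\to+\infty$ as $|\lambda|\to\infty$ with $\lambda\ge0$. So $\varphi$ attains a finite minimum $w$. Let $\bar\lambda$ be any minimizer.

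*The residual.* For this $w$, let $\bar x$ be a minimizer given by lemma 2, and write

$$h=H(\bar x)^+=(\alpha,\beta)\in\mathbb R_+\times\mathbb R^p_+ .$$

For $y\in X$ and $0<t\le1$, convexity gives $H((1-t)\bar x+ty)\le(1-t)h+tH(y)$. Since $u\le v$ implies $|u^+|\le|v|$, the minimality of $\bar x$ yields $|h|^2\le|h+t(H(y)-h)|^2$. Expanding, dividing by $t$ and letting $t\to0$, we obtain

$$|h|^2\le h^TH(y)=\alpha\big(w-\mathbf E[f(y)]\big)+\beta^T\mathbf E[g_2(y)]. \tag{3}$$

Add to (3) the inequality $0\le w-\mathcal L(\bar\lambda,y)$. The result is

$$|h|^2\le(1+\alpha)\big(w-\mathcal L(\mu,y)\big),\qquad\text{where}\quad\mu=\frac{\bar\lambda+\beta}{1+\alpha}\ge0 . \tag{4}$$

Since $\mu$ does not depend on $y$, we have $\varphi(\mu)\le w-|h|^2/(1+\alpha)$. But $w$ is the minimum of $\varphi$, so $h=0$.

*Conclusion.* The equality $h=0$ means that $\bar x$ is feasible for $[P]$ and $\mathbf E[f(\bar x)]\ge w$. Hence, for every feasible $x$,

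$$\mathbf E[f(x)]\le\mathcal L(\bar\lambda,x)\le\varphi(\bar\lambda)=w\le\mathbf E[f(\bar x)]. \tag{5}$$

So $\bar x$ solves $[P]$. If $x$ is any solution of $[P]$, the two ends of (5) agree, and all its terms are equal. This proves i) and ii).

*Infinite expectations.* Suppose that there is some $u\in X$. Given a decision $y$, let $y_n$ equal $y$ on $A_n=\{|f(y)|+|g_2(y)|\le n\}$ and $u$ elsewhere. Since $\mathcal G=\mathcal F$, we have $y_n\in X$. The sets $A_n$ increase to $\Omega$, so monotone and dominated convergence give $\mathbf E[\theta(y_n)]\to\mathbf E[\theta(y)]$. This proves the second part of (2). Taking $y=x_0$ and $n$ large, it also shows that $x_0$ can be chosen in $X$. Thus the argument above applies.

If $X$ is empty, then $\mathbf E[f(x)]=-\infty$ for every feasible $x$, and $\varphi(1,\dots,1)=-\infty$. So $x_0$ and $(1,\dots,1)$ solve $[P]$ and $[D]$ with the same value. Part ii) holds because $\mathcal L(\bar\lambda,\cdot)\equiv-\infty$ for every dual solution $\bar\lambda$. □

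### 2.2 Solution outcome by outcome

To use proposition 1 in practice, one maximizes

$$L(\lambda,z,\omega)=f(z,\omega)-\lambda^Tg_2(z,\omega)$$

over $z\in C$ for each $\omega$. In [1, proposition 2] this step is justified by the theory of normal integrands and measurable selections. Lemma 1 and the familiar Tikhonov regularization are enough.

**Proposition 2.** *Let $\mathcal G=\mathcal F$ and $\lambda\ge0$, and suppose that assumptions 1–4 hold. Let $x_\lambda(\omega)$ be the maximizer of $L(\lambda,\cdot,\omega)$ on $C$ with least norm. Then $x_\lambda$ is measurable, it solves $[P(\lambda)]$, and $\varphi(\lambda)=\mathbf E[L(\lambda,x_\lambda)]$.*

*Proof.* The maximizers form a nonempty compact convex set, so exactly one of them has least norm. Lemma 1, with $\psi=|z|^2-nL(\lambda,z,\omega)$ and $\varepsilon=1/n$, gives a measurable $y_n$ such that, at every $\omega$,

$$0\le n\big(L(\lambda,x_\lambda)-L(\lambda,y_n)\big)\le|x_\lambda|^2-|y_n|^2+1/n .$$

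Every cluster point of $y_n(\omega)$ is therefore a maximizer of norm at most $|x_\lambda(\omega)|$, and so equals $x_\lambda(\omega)$. As $C$ is compact, $y_n\to x_\lambda$ everywhere, and $x_\lambda$ is measurable. Finally, $L(\lambda,x)\le L(\lambda,x_\lambda)$ for every decision $x$, and we take expectations. □

### 2.3 Partial information

For a general $\mathcal G$, the method of [1] replaces $f$ and $g_2$ by their conditional expectations and applies the full information theorem to the new problem. Proposition 1 can be used in the same way. When the expectations are finite, existence and duality also follow without this reduction.

**Proposition 3.** *Suppose that assumptions 1–4 hold and that the expectations in assumption 2 are finite. Then the conclusions of proposition 1 hold for any $\sigma$-field $\mathcal G\subset\mathcal F$.*

*Proof.* Here $X$ is the set of all decisions, so (2) holds. The equality $\mathcal G=\mathcal F$ was used in proposition 1 only to establish (2). In particular, the vector $y$ in (1) serves only as a bound and need not be $\mathcal G$-measurable. □

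## 3 The selective editing problem

The linear problem and the convexified quadratic problem of [1, sections 5 and 6] both have the form

$$\max\ \mathbf E[\mathbf 1^Tr]\quad\text{s.t.}\quad\mathbf E[r^TA^kr+(b^k)^Tr]\le e_k^2,\quad k=1,\dots,p .$$

Here $r$ is $\mathcal G$-measurable with values in $[0,1]^N$, and $r_i$ is the probability of leaving questionnaire $i$ unedited. Suppose that $A^k$ and $b^k$ are $\mathcal G$-measurable and integrable, that $A^k$ is positive semidefinite, and that $e_k>0$. Then assumptions 1–4 hold on $(\Omega,\mathcal G,P)$ with $x_0=0$. Propositions 1 and 2 therefore apply, whether or not $\mathcal G$ is countably generated.

In the linear case $A^k=0$. For a dual solution $\bar\lambda$, put $\delta_i=\sum_k\bar\lambda_kb_i^k$. Up to a constant,

$$\mathcal L(\bar\lambda,r)=\sum_i\mathbf E[(1-\delta_i)r_i].$$

By part ii) of proposition 1, every optimal strategy satisfies almost surely $r_i=1$ where $\delta_i<1$ and $r_i=0$ where $\delta_i>1$. This is the score function rule of [1].

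## 4 Conclusions

Under assumptions 1–4, the existence and duality theorem of [1] follows from the parallelogram identity, Fatou's lemma and the multiplier update (4). The least-squares problem is the only infinite-dimensional minimization in the proof. Its target is the dual value, which is why the single equality $h=0$ gives feasibility, optimality and the absence of a duality gap.
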